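# The Limits of Total Positivity in Gaussian Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Log-concavity is total positivity of order two. Schubr showed that it gives Gaussian deconvolution a $W_2$ inverse modulus of order $(\log(1/\varepsilon))^{-3/2}$ around references with two-sided curvature bounds. We determine how much higher orders can add. Fix the dimension and a positive scalar noise level, and let the input be a Pólya frequency function of order $k$ along every line. Around the standard Gaussian, the modulus lies between $(c_*k/\log(1/\varepsilon))^{k-1/2}$ and $(C_*k/\log(1/\varepsilon))^{k-1/2}$, uniformly for $2\le k\le c_*\log(1/\varepsilon)$. For fixed $k$, the exponent $k-1/2$ is also sharp at every sufficiently smooth, uniformly nondegenerate reference. Without a fixed reference, even infinite order gives no Hölder inverse. Over the isotropic totally positive densities on the line, the minimax $W_1$ risk from $N$ noisy samples is
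$$\exp\Big\{-(1+o(1))\sqrt{2\log(27/4)\,\log N}\Big\}.$$
The $W_2$ risk has the same form up to a constant factor in the exponent.

**Keywords.** Gaussian deconvolution; total positivity; Pólya frequency function; Wasserstein distance; minimax lower bound.

**2020 Mathematics Subject Classification.** 62G07, 62G20, 15B48, 60E15.

## 1 Introduction

Log-concavity limits the oscillations that Gaussian noise can hide. Schubr [1] found the exact consequence: around a reference with two-sided curvature bounds, an output error $\varepsilon$ is compatible with a latent $W_2$ error of order $(\log(1/\varepsilon))^{-3/2}$, and no more. A better rate requires a stronger shape constraint. Log-concavity is the second member of a classical hierarchy of such constraints, the Pólya frequency classes $\mathrm{PF}_k$. The Gaussian, logistic, Laplace and exponential densities belong to all of them. We ask how far this hierarchy can improve the rate.

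At regular references, each additional order gains exactly one power of the logarithm. At the Gaussian reference our estimates are uniform in the order. They show that a power of $\varepsilon$ is reached exactly when $k$ is at least a constant multiple of $\log(1/\varepsilon)$. If both laws are unknown, no power is reached even for $k=\infty$. For that problem, on the line and in $W_1$ loss, we determine the rate together with the leading constant in its exponent.

The statements are in Section 2. Sections 3–7 treat finite order, Section 8 treats infinite order, and Section 9 contains the statistical proofs.

### Relation to previous work

Under moment assumptions alone, Wasserstein deconvolution of Gaussian noise has logarithmic exponent $1/2$; see Nguyen [2] and Dedecker–Michel [3]. The closest result is [1, Theorem 2.1 and Corollary 2.2], which is the case $k=2$. We use its two observations, and the family in Section 7 adapts its oscillatory alternatives. Pointwise deconvolution under log-concavity, our starting point in Section 5, appears in Eldan–Klartag [4] and in [1].

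The structure theory of Pólya frequency functions is due to Schoenberg [5] and Karlin [6]. Bounds on sign changes of combinations of their derivatives are classical [6, 7]. We turn these bounds into a quantitative derivative estimate. Belton, Guillot, Khare and Putinar [8] study the recovery of finite convolutions of exponential laws from exact moments. Here the data are noisy and the number of factors is unbounded. Balabdaoui and Wellner [9] study order-dependent rates for a different hierarchy, the $k$-monotone densities. Matching moments with Chebyshev nodes is a standard lower-bound device, used for example in [10]. The potential-theoretic tools of Section 8 can be found in [11].

### The proof mechanism

The observation resolves frequencies up to $T\asymp\sqrt{\log(1/\varepsilon)}$. Put $n=k-1$. Counting sign changes shows that a $\mathrm{PF}_{n+1}$ function within $\eta$ of the reference has its $n$th derivative within $(Kn)^{n/2}\sqrt\eta$ of the reference's. The difference has almost no spectrum below $T$, so $\eta\le (Kn/T^2)^{n/2}\sqrt\eta$. Hence $\eta\le(Kn/T^2)^n$, and transport gains a further factor $1/T$. A Hankel determinant computation shows that oscillations of this size do occur.

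At infinite order the obstruction is a cluster of small exponential summands whose scales are Chebyshev nodes. An explicit subharmonic function certifies that nothing is asymptotically harder to detect.

## 2 Model and main results

Fix $d\ge1$ and $\sigma>0$, and write $L=\log(1/\varepsilon)$. Let $\phi_\sigma$ be the density of $N(0,\sigma^2I_d)$, and put $p_f=f*\phi_\sigma$. A law is isotropic if it has mean zero and identity covariance.

A function $g:\mathbb R\to[0,\infty)$ is $\mathrm{PF}_k$ if
$$\det[g(x_i-y_j)]_{i,j=1}^m\ge0\qquad(m\le k,\ \ x_1<\dots<x_m,\ \ y_1<\dots<y_m).$$
For $2\le k\le\infty$, let $\mathcal P_k$ consist of the upper semicontinuous log-concave probability densities on $\mathbb R^d$ whose restriction to every line is $\mathrm{PF}_k$. Thus $\mathcal P_2$ contains all log-concave densities. No derivative bounds or moment normalization are imposed on inputs.

Let $\varrho$ be a reference density, let $Y=X+\sigma G$ with $G$ an independent standard Gaussian vector, and put $m_f(y)=\mathbb E_f[X\mid Y=y]$. The observations of [1] are
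$$\mathcal O_W(f)=W_1(p_f,p_\varrho),\qquad \mathcal O_R(f)=\mathbb E_f|X-m_\varrho(Y)|^2-\mathbb E_f|X-m_f(Y)|^2 .$$
For $a\in\{W,R\}$ define
$$M_{k,a}(\varepsilon)=\sup\{W_2(f,\varrho):f\in\mathcal P_k,\ \mathcal O_a(f)\le\varepsilon\}.$$

**Theorem 2.1** (Gaussian reference, all orders). *Let $\varrho=\phi_1$. There are $c_*,C_*,\varepsilon_*>0$, depending only on $d,\sigma$, such that for $a=W,R$, $0<\varepsilon\le\varepsilon_*$ and $2\le k\le c_*L$,*
$$\Big(\frac{c_*k}{L}\Big)^{k-1/2}\le M_{k,a}(\varepsilon)\le\Big(\frac{C_*k}{L}\Big)^{k-1/2}.\tag{1}$$
*The lower bound in (1) holds with isotropic inputs. Moreover, uniformly over $2\le k\le\infty$,*
$$\log\frac1{M_{k,a}(\varepsilon)}\asymp k\log\Big(1+\frac Lk\Big),\tag{2}$$
*where the right side means $L$ when $k=\infty$.*

For isotropic inputs and $\varrho=\phi_1$, the regret is the linear-MMSE gap at signal-to-noise ratio $\sigma^{-2}$ [1, Corollary 2.3]. So (1) is also the modulus for that gap.

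For a smooth function on the line put
$$H_m[g]=\det[(-1)^jg^{(i+j)}]_{0\le i,j<m}.$$
Call $\varrho=e^{-U}$ *$k$-regular* if $U\in C^{2k-1}(\mathbb R^d)$, its derivatives of orders $2,\dots,2k-1$ are bounded, and for some $c>0$ every unit-speed restriction $g$ of $\varrho$ to a line satisfies $H_m[g]\ge cg^m$ for $2\le m\le k$. In particular $cI\le D^2U\le CI$ for some $C$.

The ratio $H_m[g]/g^m$ is a polynomial in the derivatives of $\log g$ of orders $2,\dots,2m-2$. Hence Gaussians, and sufficiently small smooth perturbations of their potentials, are $k$-regular. For $k=2$ the condition is that of [1] with bounded third derivatives added.

**Theorem 2.2** (Regular references). *Fix a finite $k\ge2$ and a $k$-regular $\varrho$. For $a=W,R$, as $\varepsilon\to0$,*
$$M_{k,a}(\varepsilon)\asymp L^{-(k-1/2)},$$
*with constants depending on $d,\sigma,k,\varrho$. The lower bound holds with inputs having the mean and covariance of $\varrho$.*

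The upper bounds use the $\mathrm{PF}_k$ property only on lines parallel to the axes. They therefore also cover products of univariate $\mathrm{PF}_k$ densities.

### 2.1 Infinite order, testing and estimation

Let $\mathcal S$ be the class of isotropic $\mathrm{PF}_\infty$ densities on $\mathbb R$, and put
$$\Omega_q(\varepsilon)=\sup\{W_q(f,g):f,g\in\mathcal S,\ W_1(p_f,p_g)\le\varepsilon\}.$$

**Theorem 2.3** (Infinite order). *As $\varepsilon\to0$,*
$$\log\frac1{\Omega_1(\varepsilon)}\sim2\sqrt{L\log(27/4)},\qquad \log\frac1{\Omega_2(\varepsilon)}\asymp\sqrt L .$$

**Theorem 2.4** (Testing and estimation). *Observe $N$ independent samples from $p_f$, with $\sigma$ known.*

*(i) There are $c_*,C_*>0$, depending only on $d,\sigma$, with the following property. Let $2\le k=k_N\le c_*\log N$, and test $\phi_1$ against the isotropic $f\in\mathcal P_k$ with $W_2(f,\phi_1)\ge r$. The minimax sum of error probabilities tends to $0$ for $r=(C_*k/\log N)^{k-1/2}$ and to $1$ for $r=(c_*k/\log N)^{k-1/2}$.*

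*(ii) For $d=1$, let $\mathfrak R_q(N)=\inf_{\widehat\mu}\sup_{f\in\mathcal S}\mathbb E_fW_q(\widehat\mu,f)$, the infimum being over probability-valued estimators. Then*
$$\log\frac1{\mathfrak R_1(N)}\sim\sqrt{2\log(27/4)\log N},\qquad\log\frac1{\mathfrak R_2(N)}\asymp\sqrt{\log N}.$$

We do not determine the leading constants for $\Omega_2$ and $\mathfrak R_2$.

Below, $K$ and $\theta$ denote large and small positive constants whose values may change, and $\varepsilon$ is sufficiently small. For the Gaussian reference, constants and thresholds depend only on $d,\sigma$, never on $k$. For other references they may also depend on $\varrho,k$. Balls $B_r(x)$ and $B_r=B_r(0)$ are closed, and $\widehat g(\xi)=\int e^{-ix\cdot\xi}g(x)\,dx$.

## 3 Classical facts on total positivity and regret

We use five known results.

**(F1)** The class $\mathrm{PF}_k$ is preserved by translation, by multiplication by $e^{a+bs}$, and, for bounded functions, by Gaussian convolution. A real linear combination of $m+1$ translates of a $\mathrm{PF}_{m+1}$ function has at most $m$ sign changes [6, Chapter 5]. For smooth $g$, limits of finite differences give the same bound for combinations of $g,g',\dots,g^{(m)}$.

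**(F2)** Let $\omega$ be a convolution power of the uniform density on $[-h/2,h/2]$, and let $G$ be continuous. If $\omega*G$ has strict signs $+,-,+,\dots$ at $m+1$ consecutive points of $h\mathbb Z$, then $G$ has these signs, in this order, at $m+1$ points. These points lie in the interior of the convex hull of the supports of the corresponding translates of $\omega$. This is the variation-diminishing theorem [6, Chapter 5, Theorem 3.1] for the totally positive B-spline kernel [12].

**(F3)** If $g\in C^{2k-2}(\mathbb R)$ and $H_m[g]>0$ everywhere for $1\le m\le k$, then $g$ is $\mathrm{PF}_k$ [6, Chapter 2, Theorem 2.6].

**(F4)** By [5], the members of $\mathcal S$ are exactly the densities of
$$aG+\sum_ja_j(E_j-1),\qquad a^2+\sum_ja_j^2=1,$$
where $G$ is standard Gaussian, the $E_j$ are standard exponential, and all are independent. Their tails are uniformly exponentially small. Their moment generating functions extend meromorphically as
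$$\mathcal M_f(z)=e^{a^2z^2/2}\prod_j\frac{e^{-a_jz}}{1-a_jz}.\tag{3}$$

**(F5)** For log-concave $f$ and $cI\le D^2U\le CI$, one has $|\nabla\log p_\varrho(y)|\le K(1+|y|)$ and
$$\mathcal O_R(f)=\sigma^4\int|\nabla\log(p_f/p_\varrho)|^2p_f,\qquad\mathcal O_W(f)\le K\sqrt{\mathcal O_R(f)};$$
see [1, Lemma 3.1 and Section 10].

We also record an interpolation inequality. For $u\in C^n(I)$, $|I|\ge nh$ and $j<n$, the supremum norms on $I$ satisfy
$$\|u^{(j)}\|\le6^nh^{-j}\big(\|u\|+(eh)^n\|u^{(n)}\|\big).\tag{4}$$
To see this, take a subinterval of length $nh$ containing a given point $x$. The Taylor polynomial of degree $n-1$ at $x$ is bounded there by the expression in parentheses. By Bernstein's ellipse inequality, it is at most $6^n$ times that expression on the complex disc of radius $nh$ about $x$. Cauchy's estimate gives (4).

## 4 A Landau inequality from sign changes

Fix $n\ge1$ and $h>0$, and put $\ell=nh$. Let $\omega$ be the $(n+1)$-fold convolution in (F2). It is supported in $[-\ell,\ell]$, and $\|\omega^{(j)}\|_1\le(2/h)^j$ for $j\le n$.

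**Lemma 4.1.** *Let $g_0,\dots,g_n$ be continuous on $\mathbb R$. Suppose that for each $m\le n$, every real combination of $g_0,\dots,g_m$ has at most $m$ sign changes, and that*
$$|\omega*(g_j-s^j)|\le200^{-n}\ell^j\quad\text{on }[-2\ell,2\ell],\qquad0\le j\le n.\tag{5}$$
*Then $|g_n(0)|\le(7\ell)^ng_0(0)$.*

*Proof.* On polynomials $q=\sum_{j\le n}q_js^j$ use the norm $\|q\|=\sum|q_j|\ell^j$. The operator $h\partial$ has norm at most one. The inverse of $Sq=\omega*q$ is the power series of $((z/2)/\sinh(z/2))^{n+1}$ evaluated at $h\partial$. Cauchy's estimate on $|z|=1$ bounds its coefficients by $1.05^{n+1}$, so $\|S^{-1}\|\le(n+1)1.05^{n+1}\le4^n$.

Put $G_\pi=\sum_j(S^{-1}\pi)_jg_j$ and $\Lambda(\pi)=G_\pi(0)$. Then $G_\pi$ has at most $\deg\pi$ sign changes, and
$$|\omega*G_\pi-\pi|\le50^{-n}\|\pi\|\quad\text{on }[-2\ell,2\ell].\tag{6}$$

Let $y_i=\ell+ih$ and $z_i=y_i-h/2$. Define
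$$\pi_m(s)=\prod_{i=1}^m(z_i-s),\qquad\widetilde\pi_m(s)=(z_1+s)\pi_{m-1}(s).$$
Both have norm at most $(3\ell)^m$. The values of $\pi_m$ at $y_0,\dots,y_m$, and of $\widetilde\pi_m$ at $-\ell,y_0,\dots,y_{m-1}$, have modulus at least $(h/4)^mm!$. Since
$$\frac{(3\ell)^m}{(h/4)^mm!}\le(12e)^n<50^n,$$
the error in (6) changes none of their signs.

By (F2), $G_{\pi_m}$ has $m$ sign changes on $(0,\infty)$, starting from a positive value. A negative value at zero would add another, so $\Lambda(\pi_m)\ge0$. Similarly, $G_{\widetilde\pi_m}$ has $m-1$ sign changes on $(0,\infty)$, starting from a positive value, and is positive somewhere in $(-\infty,0)$. A negative value at zero would add two, so $\Lambda(\widetilde\pi_m)\ge0$.

The identity $\pi_m+\widetilde\pi_m=(z_1+z_m)\pi_{m-1}$ now gives $0\le\Lambda(\pi_m)\le(4\ell)^mg_0(0)$. Using $s\pi_m=z_{m+1}\pi_m-\pi_{m+1}$ and induction on $j$, we obtain
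$$|\Lambda(s^j\pi_m)|\le(6\ell)^j(4\ell)^mg_0(0)\qquad(j+m\le n).$$
Finally, $g_n(0)=\Lambda(Ss^n)=\int\Lambda((s-y)^n)\,\omega(y)\,dy$. Expand and use the case $m=0$. □

For a function $g$ on $\mathbb R^d$, define its tilt at $x$ by
$$g^x(y)=g(x+y)e^{\nabla U(x)\cdot y}/\varrho(x).$$
Then $e^{-C|y|^2/2}\le\varrho^x(y)\le e^{-c|y|^2/2}$. The next estimate has the form that Landau's inequality would give if $2n$ derivatives of the input were bounded.

**Proposition 4.2.** *There is $A>1$, independent of $k$ for the Gaussian reference, with the following property. Let $f\in\mathcal P_k$ and $1\le n<k$, and suppose $|f/\varrho-1|\le\eta\le A^{-n}$ on $B_{5\sqrt n}(x)$. Then, along each line parallel to the $i$th axis, in the distributional sense,*
$$|\partial_i^n(f-\varrho)^x|\le(An)^{n/2}\sqrt\eta\quad\text{on }B_{\sqrt n}.$$

*Proof.* Take such a line meeting $B_{\sqrt n}(x)$, parametrized from its point nearest to $x$. Let $u$ be the restriction of $f/\varrho-1$, and put $F=1+u$ and $I=[-\sqrt n,\sqrt n]$. On a neighbourhood of $4I$ the function $u$ is continuous and bounded by $\eta$. By (F1), we may convolve the restriction of $f$ with a Gaussian of vanishing variance. At the cost of doubling $\eta$, we may thus assume that this restriction is smooth.

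Define $t$ and $h$ by $\eta=(at)^n$ and $t=nh^2$, where $a>0$ is a small constant. Once $a$ is fixed, a large $A$ makes $t\le1$ as small as we wish. Note that $\ell=\sqrt{nt}\le\sqrt n$. We claim that
$$|u^{(n)}|\le(K\ell)^n\quad\text{on }I.\tag{7}$$
Translate a given point of $I$ to zero. Tilt the restriction $r$ of the reference so that $r(0)=1$ and $r'(0)=0$. The function $g=rF$ is $\mathrm{PF}_{n+1}$.

*Gaussian reference.* Here $r(s)=e^{-s^2/2}$. Set
$$g_j(s)=\partial_z^j\big[e^{zs}F(s-z)\big]_{z=0}=s^j+\sum_{i=0}^j\binom ji(-1)^is^{j-i}u^{(i)}(s).$$
Since $e^{zs}F(s-z)=e^{(s^2+z^2)/2}g(s-z)$, (F1) gives the sign hypothesis of Lemma 4.1. Integration by parts gives, on $[-2\ell,2\ell]$,
$$|\omega*(s^{j-i}u^{(i)})|\le\eta(3\ell)^{j-i}\Big(\frac2h+\frac n{3\ell}\Big)^i\le\eta(3\ell)^{j-i}(3/h)^i .$$
As $\ell h=t$, the left side of (5) is at most $\eta\ell^j(6/t)^j\le(6a)^n\ell^j$. Take $a=1/1200$. The lemma gives $|u^{(n)}(0)|=|g_n(0)|\le2(7\ell)^n$, which is (7).

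*Regular reference.* Constants may now depend on $k$. The function $r$ is bounded in $C^{2n+1}$ on $3I$, uniformly over lines and base points. For $j\le n$, the bound $H_{j+1}[r](0)\ge\min(c,1)$ provides a polynomial $q_j$ of degree at most $j$, with bounded coefficients, such that
$$q_j(\partial)r(s)=s^j+O(|s|^{j+1}).$$
Here $q_0=1$. By Cramer's rule the leading coefficient of $q_n$ is $\pm n!H_n[r](0)/H_{n+1}[r](0)$, which is bounded away from zero.

Put $g_j=q_j(\partial)g$. The left side of (5) is at most $K(h^{j+1}+\eta h^{-j})$, so (5) holds when $a$ and $h$ are small. Since $q_n(\partial)r(0)=0$, Lemma 4.1 gives $|q_n(\partial)(ru)(0)|\le Kh^n$. The base point was arbitrary, so on $I$
$$\|u^{(n)}\|\le Kh^n+K\sum_{j<n}\|u^{(j)}\|\le Kh^n+Kh\|u^{(n)}\|,$$
by (4). For small $h$ this proves (7).

In both cases $(K\ell)^n=(K^2n/a)^{n/2}\sqrt\eta$. Applying (4) with $n^{-1/2}$ in place of $h$ gives $|u^{(j)}|\le K^nn^{j/2}\sqrt\eta$ on $I$ for all $j\le n$. Also $|\partial_i^j\varrho^x|\le Kn^{j/2}$ on $B_{\sqrt n}$. For the Gaussian this follows from $|\partial^je^{-s^2/2}|\le\mathbb E|G_1|^j\le j^{j/2}$. Leibniz's rule finishes the proof. □

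## 5 Pointwise estimates on a growing ball

In this section and the next, $f\in\mathcal P_k$ and $\mathcal O_W(f)\le\varepsilon$. The first lemma uses only log-concavity.

**Lemma 5.1.** *There is $\theta_0>0$ such that the following hold with $R=\theta_0\sqrt L$, uniformly in $f$.*

*(i) $\sup_{B_{2R}}|f/\varrho-1|\to0$ as $\varepsilon\to0$, and $f(x)\le Ke^{-|x|}$ on $\mathbb R^d$.*

*(ii) For fixed $t>0$, the mass of $f+\varrho$ outside $B_{t\sqrt L}$ is at most $\varepsilon^\theta$.*

*(iii) For fixed $t>0$, if $|w|\le\varrho$ and $\|w-(f-\varrho)\|_1\le\varepsilon^t$, then $|\widehat w(\zeta)|\le\varepsilon^\theta e^{K(1+|\zeta|^2)}$ on $\mathbb C^d$.*

*In (ii) and (iii), $\theta$ depends on $t$.*

*Proof.* Put $s=\sqrt2\sigma$. Since $\phi_\sigma$ is Lipschitz, $\|(f-\varrho)*\phi_s\|_\infty\le K\varepsilon$. Completing the square gives, for real $z$,
$$\Big|\int(f^x-\varrho^x)(y)\phi_s(y)e^{z\cdot y}dy\Big|\le\varepsilon e^{K(1+|x|^2+|z|^2)}.$$
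For small $\theta_0$ and fixed $z$, this tends to zero uniformly over $x\in B_{2R}$.

Take any sequence of triples $(\varepsilon,f,x)$ with $\varepsilon\to0$. Along a subsequence, $\varrho^x$ converges locally uniformly to a continuous $\varrho^\infty$ with $\varrho^\infty(0)=1$. Convergence of Laplace transforms gives $f^x\phi_s\to\varrho^\infty\phi_s$ weakly. Log-concave densities that converge weakly to a continuous density converge uniformly [13, Proposition 2]. Hence $f(x)/\varrho(x)=f^x(0)\to1$. In particular $f\le e^{-r_0}f(0)$ on a sphere of fixed large radius $r_0$. Log-concavity along rays completes (i).

For (ii), symmetry of the noise and a Lipschitz test function give
$$P_f(|X|>r)\le2P_f(|Y|>r)\le2P_\varrho(|Y|>r-1)+2\varepsilon .$$
The reference and its output have Gaussian tails.

For (iii), $|w*\phi_s|$ is bounded both by $\varepsilon^\theta$ and by $Ke^{-\theta|y|^2}$, hence by their geometric mean. Integrate against $e^{-i\zeta\cdot y}$ and divide by $\widehat{\phi_s}(\zeta)$. □

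Next comes a local form of Bohr's inequality for functions with a spectral gap. Fix a Schwartz probability density $\chi$ with $\widehat\chi$ supported in $B_1$, and put $\chi_T=T^d\chi(T\,\cdot)$.

**Lemma 5.2.** *For each $\beta\in(0,1)$ there is $K_\beta\ge1$, depending only on $d,\beta$, with the following property. Let $n\ge1$ and $T\ge K_\beta\sqrt n$. Let $v\in L^1\cap L^\infty$ be continuous on $B_{\sqrt n}$, with $|\partial_i^nv|\le D$ there along lines parallel to each axis. Then*
$$|v(0)|\le(K_\beta/T)^nD+\beta^n\|v\|_\infty+K_\beta^nT^d\sup_{B_T}|\widehat v|.$$

*Proof.* Write convolution as multiplication, with unit $\mathbf 1=\delta_0$. Let $b_i$ be the uniform probability measure on $[-h,h]e_i$, where $h=\lambda/T$, and put $b=b_1\cdots b_d$. Then
$$\mathbf 1=b+\sum_{i=1}^d(\mathbf 1-b_i)b_1\cdots b_{i-1}.$$
Raise this identity to the power $(d+1)n$. Each of the $(d+1)^{(d+1)n}$ terms has the form $(\mathbf 1-b_i)^n\mu$ or $b^n\mu$, where $\mu$ has total variation at most $2^{dn}$. All terms are supported inside $B_{\sqrt n}$ if $K_\beta$ is large in terms of $\lambda$.

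A term of the first form contributes at most $2^{dn}h^nD$ to $v(0)$. For the second, put $b'=b-b\chi_T$. By scaling, $\|b'\|_1$ depends only on $\lambda$, and it tends to zero as $\lambda\to\infty$. When $\|b'\|_1\le1$, the identity $b^n=(b')^n+b\chi_T\sum_{j<n}b^j(b')^{n-1-j}$ gives
$$\|b^nv\|_\infty\le\|b'\|_1^n\|v\|_\infty+KnT^d\sup_{B_T}|\widehat v|.$$
Choose $\lambda$ so that $(d+1)^{d+1}2^d\|b'\|_1\le\beta$, and sum the terms. □

**Proposition 5.3.** *There are $\theta_1,\kappa,K_1>0$ such that, with $T=\theta_1\sqrt L$ and $\delta_n=(K_1n/T^2)^n$, the condition $k\le\kappa T^2$ implies*
$$|f/\varrho-1|\le\delta_{k-1}\le\tfrac14\quad\text{on }B_{T/2}.$$

*Proof.* Put $w=(f-\varrho)\mathbf 1_{B_R}$, $u=w/\varrho$ and $A_1=e^5A$. By Lemma 5.1, $|u|\le A_1^{-1}$ everywhere. Part (iii), applied at $\zeta=\xi+i\nabla U(x)$, lets us choose $\theta_1$ so that $T\le R/2$ and
$$|\widehat{w^x}(\xi)|\le e^{-2T^2}\qquad(|x|,|\xi|\le T).$$
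Take $\beta=e^{-1/(2c)}/3$ and $K_1=9K_\beta^2A_1$, and then take $\kappa$ small. For $1\le n<k$ and $r\le T$, we claim that
$$\sup_{B_r}|u|\le A_1^{-n}\quad\Longrightarrow\quad\sup_{B_{r'}}|u|\le\delta_n,\qquad r'=r-\sqrt n\log(T^2/n),\tag{8}$$
whenever $r'>0$.

Suppose the conclusion fails, and let $x$ maximize $|u(x)|e^{-\sqrt n\operatorname{dist}(x,B_{r'})}$. The maximum exceeds $\delta_n$, whereas the weight outside $B_r$ is at most $(n/T^2)^n$. Thus $x\in B_r$, and $\eta=|u(x)|$ lies in $(\delta_n,A_1^{-n}]$. Maximality gives
$$|u(x+y)|\le\eta e^{\sqrt n|y|}\qquad(y\in\mathbb R^d).$$
Consequently $\|w^x\|_\infty\le\eta e^{n/(2c)}$, and Proposition 4.2 applies with $e^{5n}\eta$. Lemma 5.2 for $v=w^x$ yields
$$\eta\le\tfrac13\sqrt{\delta_n\eta}+\tfrac13\eta+K_\beta^nT^de^{-2T^2}.$$
For small $\kappa$, the last term is at most $e^{-T^2}/3\le\delta_n/3$. This contradicts $\eta>\delta_n$ and proves (8).

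Start from $r=T$ and apply (8) successively with $n_j=\min(2^j,k-1)$, $j=0,1,\dots$, stopping at $k-1$. Each step supplies the hypothesis of the next, since $\delta_n\le(K_1\kappa)^n\le A_1^{-2n}$. The total loss of radius is at most
$$\sum_j4\sqrt{n_j}\,(T^2/n_j)^{1/4}\le K\kappa^{1/4}T\le T/2.\qquad\square$$

## 6 A transport field and the upper bounds

Put $\delta=\delta_{k-1}$, and now define
$$w=(f-\varrho)\mathbf 1_{B_{T/2}}-\varrho\int_{B_{T/2}}(f-\varrho).$$
Then $\int w=0$, $|w|\le2\delta\varrho$ and $\|f-\varrho-w\|_1\le\varepsilon^\theta$. Leaving the common mass in place and using the exponential envelope of Lemma 5.1,
$$W_2(f,\varrho+w)^2\le2\int|x|^2|f-\varrho-w|\le\varepsilon^\theta.\tag{9}$$

It remains to compare $\varrho+w$ with $\varrho$. Choose $\lambda$ so large that $E=e^{|\nabla U|^2/(4\lambda)}$ satisfies $\int\varrho^{1/2}E^2<\infty$. By convexity of $U$,
$$\varrho(x-ty)\le\varrho(x)E(x)e^{\lambda|y|^2}\qquad(0\le t\le1).$$
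Let $S=\theta_2\sqrt L$, and let $J$ be the probability density proportional to $\chi_S(y)e^{-\lambda|y|^2}$. Its normalizing constant tends to one. The field
$$V(x)=\int J(y)\,y\int_0^1w(x-ty)\,dt\,dy$$
satisfies $w=\operatorname{div}V+J*w$, and
$$|V|\le K\delta S^{-1}\varrho E,\qquad|J*w|\le K\varrho E.$$

The transform $\widehat J$ is a fixed Gaussian convolved with a bounded function supported in $B_S$. Split the inversion integral at $|\xi|=2S$ and use Lemma 5.1(iii). For small $\theta_2$ this gives $\|J*w\|_\infty\le\varepsilon^\theta$. Therefore
$$\int\frac{|V|^2}\varrho\le\frac{K\delta^2}L,\qquad\int\frac{|J*w|^2}\varrho\le K\|J*w\|_\infty^{1/2}\int\varrho^{1/2}E^{3/2}\le\varepsilon^\theta.$$

Peyre's inequality [14, Theorem 1] states that
$$W_2(\varrho,\varrho+w)\le2\sup\Big\{\int\varphi w:\int|\nabla\varphi|^2\varrho\le1\Big\}.$$
Since $J*w$ has integral zero, its contribution is controlled by the Poincaré inequality for $\varrho$, whose constant is at most $1/c$ [15]. With (9) we obtain
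$$W_2(f,\varrho)\le K\delta_{k-1}L^{-1/2}+\varepsilon^\theta.$$
For $k\le c_*L$ with $c_*$ small, $\varepsilon^\theta\le(k/L)^k$. This proves the upper bounds in (1) and Theorem 2.2 for $a=W$. The case $a=R$ follows from (F5), which replaces $L$ by at least $L/3$.

## 7 A matching family of every finite order

Let $n=k-1$. Take $\tau=1$ for the Gaussian reference, and $\tau^{-2}>C$ otherwise. In both cases $\phi_\tau/\varrho$ has bounded derivatives of orders $0,\dots,2n$. In this section $T\ge\sqrt n$ is a large free parameter. Put
$$b_T=Te^{-\tau^2(T^2-1)/2}\le\tfrac18,\qquad s_T(t)=\sin Tt-b_T\sin t,$$
$$f_T(x)=\varrho(x)+\delta\,\phi_\tau(x)s_T(x_1).$$
The perturbation is odd, and $b_T$ is chosen to cancel its first moment. So $f_T$ has the mass, mean and covariance of $\varrho$.

**Lemma 7.1.** *There is $\theta>0$ such that $\delta=(\theta n/T^2)^n$ gives $f_T\in\mathcal P_k$ and $f_T\ge\varrho/2$.*

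*Proof.* For a regular reference, $f_T/\varrho-1$ has $C^{2n}$ norm at most $K\delta T^{2n}$. For small $\theta$, the determinants $H_m$, $m\le k$, therefore stay positive on every line, and (F3) applies.

For the Gaussian we need a bound uniform in $k$. The restriction of $f_T$ to a line is proportional to $g(z)=e^{-z^2/2}F(z)$, where
$$F(z)=1+\delta\sum_\xi c_\xi e^{i\xi z},\qquad\sum_\xi|c_\xi|\le2,\quad|\xi|\le T.$$
The kernel $g(z+s-t)$ equals $e^{st}F(z+s-t)$ times positive functions of $s$ and of $t$ separately. Hence $H_m[g](z)$ has the sign of the determinant of the coefficient matrix of $e^{st}F(z+s-t)$ in the basis $s^it^j/\sqrt{i!j!}$, $0\le i,j<m$.

The matrix of $e^{st}$ is the identity. The matrix of $e^{i\xi s}e^{st}e^{-i\xi t}$ is $E_\xi E_\xi^*$, where $E_\xi=\exp(i\xi Z)$ and $Z$ represents multiplication by $s$ modulo $s^m$. For $m\le n+1$ we have $\|Z\|\le\sqrt n$ and $Z^{n+1}=0$, so
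$$\|E_\xi\|\le\sum_{j=0}^n\Big(\frac T{\sqrt n}\Big)^j\frac{n^j}{j!}\le\Big(\frac{eT}{\sqrt n}\Big)^n.$$
With $\theta=1/(4e^2)$, the full matrix is real and within $1/2$ of the identity in operator norm. Its determinant is positive, and (F3) applies. The case $m=1$ gives $F\ge1/2$. □

Testing against the $1$-Lipschitz function $\sin(Tx_1)/T$ gives, for large $T$,
$$W_2(f_T,\varrho)\ge\delta/(3T).\tag{10}$$
Put $v^2=\tau^2+\sigma^2$, $b=\tau^2/v^2$ and $\lambda=\tau^2\sigma^2/(2v^2)<\tau^2/2$. Gaussian integration gives
$$p_{f_T}-p_\varrho=\delta\phi_v(y)\big[e^{-\lambda T^2}\sin(bTy_1)-b_Te^{-\lambda}\sin(by_1)\big].$$
We have $\phi_v\le Kp_\varrho\le2Kp_{f_T}$. Direct integration and (F5) therefore show that
$$\|p_{f_T}-p_\varrho\|_1+\mathcal O_W(f_T)+\mathcal O_R(f_T)\le Ke^{-\lambda T^2}.\tag{11}$$
Take $T^2$ to be a large fixed multiple of $L$. Then (10) and (11) prove the lower bounds in (1) and Theorem 2.2.

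To deduce (2), decrease $c_*$ until $c_*\le\min(C_*^{-2},1/2)$. For $k\le c_*L$, (2) follows from (1). For larger $k$, monotonicity in $k$ gives $M_{k,a}(\varepsilon)\le\varepsilon^\theta$, while translating $\phi_1$ by a vector of length $\varepsilon$ gives $M_{k,a}(\varepsilon)\ge\varepsilon$. Theorems 2.1 and 2.2 are proved.

## 8 The exact exponent at infinite order

Throughout this section $d=1$ and
$$c_0=\log\frac{3\sqrt3}2=\frac12\log\frac{27}4,\qquad z_0=i\sqrt3.$$

### 8.1 Chebyshev alternatives

**Lemma 8.1.** *For small $\varepsilon$ there are $f,g\in\mathcal S$ with*
$$W_1(p_f,p_g)\le\varepsilon,\qquad\int(\sqrt{p_f}-\sqrt{p_g})^2\le K\varepsilon^2,\qquad W_1(f,g)\ge L^{-K}e^{-2\sqrt{2c_0L}}.$$

*Proof.* Let $m=\lceil\sqrt{2L/c_0}\,\rceil$ and $s=\varepsilon^{1/m}/m$. For $1\le j\le m$ put
$$a_j=s\cos\frac{2j\pi}m,\qquad b_j=s\cos\frac{(2j-1)\pi}m .$$
Both lists have sum zero and sum of squares $ms^2/2$. With $\alpha=(1-ms^2/2)^{1/2}$, let $f$ and $g$ be the densities of $\alpha(E_0-1)+\sum a_jE_j$ and $\alpha(E_0-1)+\sum b_jE_j$. They lie in $\mathcal S$ by (F4).

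The numbers $a_j/s$ and $b_j/s$ are the roots of $\mathsf T_m-1$ and $\mathsf T_m+1$, where $\mathsf T_m$ is the Chebyshev polynomial. Thus $P(z)=\prod(1-a_jz)$ and $Q(z)=\prod(1-b_jz)$ equal $2(sz/2)^m[\mathsf T_m(1/(sz))\mp1]$, and
$$\mathcal M_f(z)-\mathcal M_g(z)=\frac{e^{-\alpha z}}{1-\alpha z}\cdot\frac{4(sz/2)^m}{P(z)Q(z)}.\tag{12}$$
At $z=z_0/s$ we have $|\mathsf T_m(1/z_0)|\sim3^{m/2}/2$, so $|P|\sim|Q|\sim(3/2)^m$. The inequality $|\widehat f-\widehat g|(\xi)\le|\xi|W_1(f,g)$ gives $W_1(f,g)\ge s^2e^{-c_0m}$ for large $m$. This is the stated separation.

By (12),
$$p_f(y)-p_g(y)=4(-s/2)^m\,\mathbb E\,\phi_\sigma^{(m)}(y-X-Z),$$
where $X\sim f$ and $Z$ is an independent copy of $\sum b_jE_j$. Cauchy's estimate gives $|\phi_\sigma^{(j)}(x-z)|\le Kj!\,\phi_\sigma(x)^{3/4}$ for real $|z|\le1$. In particular,
$$W_1(p_f,p_g)\le4(s/2)^m\|\phi_\sigma^{(m-1)}\|_1\le(sm)^m=\varepsilon.$$
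Splitting at $|Z|=1$ and using Jensen's inequality gives $|p_f-p_g|\le\varepsilon p_f^{3/4}+r$, where $r\ge0$ and
$$\int r\le\varepsilon P(|Z|>1)\le\varepsilon me^{-1/(ms)}\le\varepsilon^2.$$
Distinguishing which of the two terms is larger, we get
$$\int\frac{(p_f-p_g)^2}{p_f+p_g}\le4\varepsilon^2\int p_f^{1/2}+2\int r\le K\varepsilon^2 .$$
The left side dominates the squared Hellinger distance. □

### 8.2 A subharmonic certificate

**Lemma 8.2.** *For each small $\gamma>0$ there is a compactly supported $\psi\ge0$ on $\mathbb C$ with*
$$\Delta\psi=2\pi\big(\nu-(1+\gamma)\delta_{z_0}\big),$$
*where $\nu$ is a positive measure with continuous logarithmic potential, such that:*

*(i) $\psi(x)\le\min\{K,\log|1-z_0/x|\}$ for real $x\ne0$;*

*(ii) the restriction $\nu_0$ of $\nu$ to the disc $|z|<\rho_\gamma=e^{3-c_0/\gamma}$ has mass $\gamma$, and $\int\log|\Pi|\,d\nu_0\ge0$ for every polynomial $\Pi$ with $\Pi(0)=1$.*

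*Proof.* The map $z=2w/(1+w^2)$ takes the unit disc onto the plane slit along $\{x\in\mathbb R:|x|\ge1\}$. It sends $w_0=i/\sqrt3$ to $z_0$. Define
$$\psi_0(z)=\log\Big|1-\frac{z_0}z\Big|+\Theta(w),\qquad\Theta(w)=2\log\Big|\frac{1-\overline{w_0}w}{w-w_0}\Big|+\log|w|.$$
Since $\Theta=0$ on the unit circle, $\psi_0$ is continuous across the slits and tends to zero at infinity. It is harmonic near zero, with $\psi_0(0)=c_0$. Near $z_0$ it equals $-\log|z-z_0|$ plus a harmonic function.

The two sides of a slit correspond to $w=e^{\pm it}$. The inward normal derivatives of $\Theta$ at these two points add up to
$$\frac2{2-\sqrt3\sin t}+\frac2{2+\sqrt3\sin t}-2=\frac{6\sin^2t}{4-3\sin^2t}\ge0.$$
So $\psi_0$ is subharmonic off $z_0$; the endpoints $\pm1$ are removable by continuity. For real $w\in(-1,1)$, the inequality $\Theta\le0$ reduces to $(1-|w|)^3\ge0$. Thus $\psi_0$ satisfies the bound in (i).

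Now put
$$\psi_1=\psi_0-\gamma-\gamma\log|1-z_0/z|,\qquad\psi=\max(\psi_1,0).$$
The function $\psi$ has compact support and is continuous and subharmonic off $z_0$. Near $z_0$ it equals $-(1+\gamma)\log|z-z_0|$ plus a harmonic function. This gives the formula for $\Delta\psi$ and the continuity of the potential of $\nu$. Since $\log|1-z_0/x|\ge0$ on the real line, (i) persists.

On $|z|=\rho_\gamma$ we have $\psi_1=\gamma(2-\log\sqrt3+o(1))>0$ as $\gamma\to0$. Inside this disc, $\psi-\psi_1$ is therefore nonnegative and compactly supported, with Laplacian $2\pi(\nu_0-\gamma\delta_0)$. Pairing it with $1$ and with $\log|\Pi|$ proves (ii). □

**Proposition 8.3.** *Uniformly over $f,g\in\mathcal S$ with $W_1(p_f,p_g)\le\varepsilon$,*
$$\sup_{\xi>0}\frac{|\widehat f(\xi)-\widehat g(\xi)|}\xi\le\exp\big\{-(2\sqrt{2c_0}-o(1))\sqrt L\big\}.$$

*Proof.* Write $\xi=\sqrt3r$ and $\Gamma=6\sqrt L$. We first treat the range
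$$L^{1/4}\le r\le e^\Gamma,\qquad|\widehat f(\xi)\widehat g(\xi)|\ge e^{-\Gamma}.\tag{13}$$
Put $m=L/\log r\ge\Gamma/36$. We may assume that $\widehat f(\xi)\ne\widehat g(\xi)$ and $|\widehat f(\xi)|\le|\widehat g(\xi)|$. Define
$$D(z)=\log\frac{\mathcal M_g(rz)}{\mathcal M_f(rz)},\qquad\Phi=e^D-1,$$
with $D(0)=0$. The function $D$ is analytic near zero and off the real axis, while $D'$ and $\Phi$ are meromorphic in the plane.

*Smallness near the origin.* Let $(a,a_j)$ and $(b,b_j)$ be the parameters of $f$ and $g$ in (3), and let $(t_j)$ list all the numbers $ra_j$ and $rb_j$. By (13),
$$3(a^2+b^2)r^2+\sum_j\log(1+3t_j^2)\le2\Gamma.\tag{14}$$
Consequently
$$D(z)=\beta z+\sum_{|t_j|\ge1/2}\pm\log(1-t_jz)+h(z),\tag{15}$$
where the sum has at most $K\Gamma$ terms, $|\beta|\le e^{K\Gamma}$, and $h$ is analytic with $|h|+|h'|\le K\Gamma$ on the closed unit disc. Let $\Pi(z)=\prod_{|t_j|\ge1/2}(1-t_jz)$. Then $\Pi$ and $\Pi D'$ are analytic and bounded by $e^{K\Gamma}$ on that disc.

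The distribution functions of $p_f$ and $p_g$ differ by at most $\varepsilon$ in $L^1$, and have exponential tails. Hence $\widehat f-\widehat g$ and its derivative are bounded by $K\varepsilon L$ on $[-1,1]$, where also $|\widehat f|,|\widehat g|\ge1/2$. It follows that $|\Pi D'|$ and $|\Pi\Phi|$ are at most $\varepsilon e^{K\Gamma}$ on the segment $I=i[-1/r,1/r]$.

Suppose $H$ is analytic and bounded by $e^{K\Gamma}$ on the closed unit disc, and bounded by $\varepsilon e^{K\Gamma}$ on $I$. The Green function of $\mathbb C\setminus I$ with pole at infinity is $\mathsf g(z)=\log^+|rz|+O(1)$. The maximum principle gives
$$\log|H|\le K\Gamma-L\Big(1-\mathsf g\big/\min_{|z|=1}\mathsf g\Big).$$
Thus, for each fixed $\rho\in(0,1)$ and small $\varepsilon$,
$$\log|H(z)|\le m\log\rho+Km\qquad(|z|\le\rho),\tag{16}$$
with $K$ independent of $\rho$.

Apply (16) to $\Pi D'$. Since $|\Pi|\ge1$ on the imaginary axis, there is a constant $\rho_0\in(0,1)$ with $|D'|,|D|\le1$ on $i[-\rho_0,\rho_0]$. Differentiating (15) at $i\rho_0$ improves the bound on $\beta$ to $|\beta|\le K\Gamma$. Hence $|\Pi\Phi|\le e^{K\Gamma}$ on the unit disc, and (16) applies to $\Pi\Phi$ too. For fixed $\gamma$, Lemma 8.2(ii) now gives
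$$\int\log|\Phi|\,d\nu_0\le\int\log|\Pi\Phi|\,d\nu_0\le-c_0m+K\gamma m,\tag{17}$$
with $K$ independent of $\gamma$.

*The rest of the measure.* We claim that
$$\int|\operatorname{Re}D|\,d\nu=o(\Gamma).\tag{18}$$
By (14), (15) and the bound on $\beta$, the functions $D/\Gamma$ are locally bounded off the real axis. They tend to zero on $i[-\rho_0,\rho_0]$. By Vitali's theorem they tend to zero locally uniformly in both open half-planes.

On any fixed disc, $\operatorname{Re}D$ is a harmonic function of size $O(\Gamma)$ plus $O(\Gamma)$ terms $\pm\log|z-x_j|$ with $x_j$ real and bounded. Replacing it by its mean over circles of radius $t$ changes it in $L^1(\nu)$ by at most
$$O(\Gamma)\sup_x\int\log^+\frac t{|z-x|}\,d\nu(z).$$
The supremum tends to zero with $t$, by Dini's theorem and continuity of the potential of $\nu$. For fixed $t$, $\operatorname{Re}D/\Gamma$ is bounded in $L^2$ of these circles and tends to zero off the real axis. Its circular means therefore tend to zero uniformly. This proves (18).

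*Jensen's formula.* Pair $\log|\Phi|$ with $\Delta\psi$, and discard the zeros of $\Phi$, as we may because $\psi\ge0$. The poles of $\Phi$ are among the points $1/(rb_j)$, so
$$(1+\gamma)\log|\Phi(z_0)|\le\int\log|\Phi|\,d\nu+\sum_{b_j\ne0}\psi\Big(\frac1{rb_j}\Big).\tag{19}$$
By Lemma 8.2(i), the $j$th summand is at most both $K$ and $\ell_j=\frac12\log(1+3r^2b_j^2)$. Moreover $\sum_j\ell_j\le-\log|\widehat g(\xi)|$. Since $g$ has variance one, (14) gives $r^2\le K\Gamma(1+\max_jr^2b_j^2)$. Hence $\max_j\ell_j\ge\log r-K\log\Gamma$, with empty maxima read as zero. Using the bound $K$ for the largest term, the sum in (19) is at most
$$-\log|\widehat g(\xi)|-\log r+K\log\Gamma .$$

We have $\log|\Phi|\le\log2+|\operatorname{Re}D|$ and $|\widehat f-\widehat g|(\xi)=|\widehat f(\xi)||\Phi(z_0)|$. Combining (17)–(19) with $|\widehat f(\xi)|\le|\widehat g(\xi)|\le1$ gives
$$(1+\gamma)\log|\widehat f-\widehat g|(\xi)\le-(c_0-K\gamma-o(1))m-\log r.$$
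Since $\gamma$ is arbitrary, uniformly in the range (13),
$$\log\frac{|\widehat f-\widehat g|(\xi)}\xi\le-(1-o(1))\Big(\frac{c_0L}{\log r}+2\log r\Big)\le-(2\sqrt{2c_0}-o(1))\sqrt L.$$

*Other frequencies.* For $r\le L^{1/4}$ use $|\widehat f-\widehat g|\le\varepsilon\xi e^{\sigma^2\xi^2/2}$. For $r\ge e^\Gamma$ use $|\widehat f-\widehat g|\le2$. By (3), $|\widehat f|$ and $|\widehat g|$ decrease on $(0,\infty)$ and are at least $e^{-\xi^2/2}$. So any remaining $\xi$ exceeds some $\xi_*$ in the range (13) at which $|\widehat f\widehat g|=e^{-\Gamma}$. Then
$$|\widehat f(\xi)|,\ |\widehat g(\xi)|\le e^{-\Gamma/2}+|\widehat f-\widehat g|(\xi_*).$$
As $3>2\sqrt{2c_0}$, the asserted bound holds at $\xi$ as well. □

### 8.3 Proof of Theorem 2.3

Let $\mathcal E$ be the supremum in Proposition 8.3. The difference of the distribution functions of $f$ and $g$ has Fourier transform $(\widehat f-\widehat g)/(i\xi)$. Decompose it by a smooth dyadic partition into pieces $A_r$, $r=1,2,4,\dots$, with spectrum in $|\xi|\le2$ for $r=1$ and in $r/2\le|\xi|\le2r$ otherwise. Then $\|A_r\|_\infty\le Kr\mathcal E$.

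Each piece is localized at scale $1/r$. For $r\ge2$ put
$$x_f=-\sum_{|a_j|r\ge1}a_j,\qquad N_f=a^2r^2+\sum_j\min(1,a_j^2r^2).$$
On the $r$th frequency band, (3) shows that $e^{ix_f\xi}\widehat f(\xi)$ has modulus at most $e^{-\theta N_f}$. For $l\ge1$, the $l$th derivative of its logarithm is at most $K_lN_fr^{-l}$. Its own $l$th derivative is therefore at most $K_lr^{-l}$. The same holds for $g$, and integration by parts gives
$$|A_r(x)|\le K_l\big(1+r\operatorname{dist}(x,\{x_f,x_g\})\big)^{-l}.$$
For $r=1$ this follows from the exponential tails, with $x_f=x_g=0$. Integrating the smaller of the two bounds on $A_r$, we find for every $l\ge2$ that
$$W_1(f,g)\le\sum_r\|A_r\|_1\le K_l\sum_rr^{-1}(r\mathcal E)^{1-1/l}\le K_l\,\mathcal E^{1-1/l}.$$
Proposition 8.3 and Lemma 8.1 now give the assertion for $\Omega_1$.

Fourth moments are uniformly bounded on $\mathcal S$, so Hölder's inequality gives
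$$W_1(f,g)\le W_2(f,g)\le KW_1(f,g)^{1/3}.\tag{20}$$
This proves the assertion for $\Omega_2$. □

## 9 Testing and estimation from noisy samples

We prove Theorem 2.4 by the reductions used in [1, Section 11]. Let $Q_N$ be the empirical law of the observations.

*Testing.* By [1, Lemma 11.1], $\mathbb EW_1(Q_N,p_f)\le KN^{-b}$ for all isotropic log-concave $f$, where $b=1/(4d+4)$. Reject when $W_1(Q_N,p_{\phi_1})>N^{-b/2}$. For suitable constants, (1) shows that every alternative at the larger radius has $\mathcal O_W(f)>2N^{-b/2}$. Markov's inequality bounds both errors by $KN^{-b/2}$.

For the smaller radius, take the alternative of Section 7 with $\varepsilon=N^{-2}$. By (11), the two joint laws are within $1/N$ in total variation. The errors of any test then sum to at least $1-1/N$.

*Estimation.* Let $P_f$ be the distribution function of $p_f$. Uniformly on $\mathcal S$,
$$\mathbb EW_1(Q_N,p_f)\le N^{-1/2}\int\sqrt{P_f(1-P_f)}\le KN^{-1/2}.$$
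From a countable $W_1$-dense subset of $\mathcal S$, select the first $\widetilde f$ that minimizes $W_1(Q_N,p_{\widetilde f})$ to within $1/N$. Then $\mathbb EW_1(p_{\widetilde f},p_f)\le KN^{-1/2}$. Put $\varepsilon=N^{-1/2}e^{(\log N)^{2/3}}$. The class has bounded diameter, so Markov's inequality gives
$$\mathbb EW_1(\widetilde f,f)\le\Omega_1(\varepsilon)+Ke^{-(\log N)^{2/3}}.$$
Here $L\sim\frac12\log N$, and Theorem 2.3 gives the upper bound for $\mathfrak R_1$. Inequality (20) gives the upper bound for $\mathfrak R_2$.

For the lower bounds, apply Lemma 8.1 with $\varepsilon=1/(\sqrt N\log N)$. Its Hellinger estimate shows that the total variation distance between the two joint laws tends to zero. By the two-point argument, every estimator has expected $W_1$ loss, and hence expected $W_2$ loss, at least $(1/4-o(1))W_1(f,g)$ at one of the two inputs. Again $L\sim\frac12\log N$, which completes the proof. □

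**AI assistance.** This paper was written by an AI model, Claude.
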